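# Pricing Mechanism for Congestion Games with Unknown Heterogeneous Price Sensitivities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anonymous tolls can induce the optimal flow in a nonatomic congestion game whose users trade time against money at different rates, but the classical construction needs those rates. We show that such tolls can be learned from aggregate observations. The usual update, which moves each price by the excess *load*, fails for all small step sizes on an example with three resources. Our mechanism moves each price by the excess *delay*. Let $\kappa$ be the ratio of the upper and lower bounds on the price sensitivities. With unknown latencies, the mechanism drives the load to any feasible target, with total deviation $O(\kappa)$ over an infinite horizon. In polyhedral games with known target delays, the prices approach exact enforcing tolls at the asymptotic rate $1-1/\kappa$. For polynomial latencies, a leaky variant uses non-negative prices, needs no knowledge of the network or the demand, and has total excess travel time $O(\kappa)$. The cumulative bounds extend to users who are no-regret learners.

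## 1 Introduction

**Congestion Pricing - Time against Money:** A selfish user weighs delay against price, and the exchange rate differs between users. Marginal-cost tolls then cease to be optimal. Optimal anonymous tolls still exist, as shown in [2] for one commodity and in [3, 4, 5] for general networks. They solve a dual linear program whose data include every user's price sensitivity. An operator rarely has these data.

**Learning the Prices - The Role of Monotonicity:** The alternative is to post prices, observe the traffic, and adjust. If all users have the same sensitivity, or if delays do not depend on load, the equilibrium load is a supergradient of a concave function of the prices. Raising the prices of overloaded resources is then dual ascent. If neither condition holds, a higher price can increase the load of a resource, and this argument breaks down (Section 5).

**Problem Description:** Can tolls that induce a target load, or the optimal load, be learned when delays depend on load and sensitivities are heterogeneous and unknown? Jalota et al. [9] handle unknown sensitivities under constant delays and name load-dependent delays as a direction for future work. We answer the question in the model of [2, 3, 4]: the population is fixed, the social cost is total travel time, and each resource posts one price for everyone before the users move.

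**Our Contribution:** Each resource adds to its price the difference between its measured delay and a reference delay. Three choices of reference give three guarantees.

1. Any feasible target is approached with bounded total deviation, even if the latency functions are unknown (Theorem 1).
2. In polyhedral games the prices converge to exact enforcing tolls, at an asymptotic rate that depends only on $\kappa$ (Theorem 2).
3. Resources that know only their own polynomial latency functions reach the social optimum with bounded total loss (Theorem 3, Corollary 4).

It follows that $\varepsilon$-optimal tolls can be learned in polynomially many rounds when both latencies and sensitivities are unknown (Corollary 6). To our knowledge, these are the first global convergence rates for learning posted tolls in this model.

**Relation to prior works:** Our starting point is the work of Tampubolon and Boche [1], in which each resource runs a leaky integrator of its own congestion and all agents share one price sensitivity. Their analysis adds two energies. One is built on the agents' Fenchel couplings and anchored at a KKT point, and the other measures the state of the resources. The leak is tuned to absorb the cross terms. We keep the resource-centric pricing, but feed it with delays and let the sensitivities differ. Our analysis resembles theirs, with the couplings weighted by inverse sensitivities and, in Theorem 3, a leak in the reference. The leak goes back to [15], the Fenchel coupling is used as in [16], and the weights come from the linear program of [3, 4].

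For homogeneous users, tolls can be learned by trial and error [11], the ellipsoid method [6], dual ascent [7, 12], or exploration with load-dependent taxes [8]. We observe loads and delays, as [8] does. The algorithm of [6] needs only loads and has logarithmic dependence on the accuracy, so we claim no improvement over it for homogeneous users.

For heterogeneous users, Brown and Marden [10] approach the optimum with large tolls that vary with the load the users are choosing. Corollary 4 also lets prices grow, but fixes them before the users move. The work [13] studies the stability of adaptive externality pricing under evolutionary dynamics.

Measured delays have been used to approximate marginal-cost tolls [14]. For $\kappa=1$, our update with a fixed reference is a method of multipliers with a nonquadratic penalty (cf. [17]). What is new is that one delay-based step decreases the energy for all sensitivities together (Lemma 8).

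## 2 Model Description and Preliminaries

**Basic notations:** We write $[a]=\{1,\dots,a\}$, $[\cdot]_+$ for the coordinatewise positive part, and $\|\cdot\|$ for the Euclidean norm.

### 2.1 Congestion Game with Heterogeneous Sensitivities

There are $R$ resources and $N$ populations of infinitesimal users. Population $i$ chooses a usage vector $x^{(i)}$ from a non-empty compact convex set $\mathcal X_i\subset\mathbb R^R_{\ge0}$. It has a continuous concave benefit $u_i:\mathcal X_i\to\mathbb R$ and a sensitivity $\beta_i\in[\beta_-,\beta_+]$, where $\beta_->0$. In routing with fixed demand, $\mathcal X_i$ is a flow polytope and $u_i=0$.

The *load* is $f=\sum_i x^{(i)}\in\mathcal Z:=\sum_i\mathcal X_i$. Let $M_r:=\max_{z\in\mathcal Z}z_r$, which we assume positive. Resource $r$ has a continuous non-decreasing latency $\ell_r:[0,M_r]\to[0,H_r]$ with $H_r>0$, and $\ell(f):=(\ell_r(f_r))_r$. Throughout,
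$$\kappa:=\frac{\beta_+}{\beta_-},\qquad C:=\sum_r M_rH_r,\qquad U:=\sum_i(\max u_i-\min u_i).$$

Under prices $\lambda\in\mathbb R^R$, population $i$ faces the cost vector $\ell(f)+\beta_i\lambda$. For a cost vector $c$, define
$$m_i(c):=\min_{x\in\mathcal X_i}\{\langle c,x\rangle-u_i(x)\},\qquad F_i(x,c):=\langle c,x\rangle-u_i(x)-m_i(c).$$
The *Fenchel coupling* $F_i$ is non-negative and convex in $c$.

A profile is an *equilibrium at* $\lambda$ if $F_i(x^{(i)},\ell(f)+\beta_i\lambda)=0$ for all $i$. The equilibria are the minimizers of the convex potential
$$\sum_r\int_0^{f_r}\ell_r+\sum_i\big(\beta_i\langle\lambda,x^{(i)}\rangle-u_i(x^{(i)})\big).$$
Hence they exist, and their load is unique if all $\ell_r$ are strictly increasing.

### 2.2 Agents' Behaviour in the Repeated Game

Time is divided into epochs $t=0,1,\dots$ of $n$ rounds each. The price $\Lambda_t$ is constant during epoch $t$. We write $\mathsf A_t[\cdot]$ for the average over that epoch of an expression in the played profile $x$ and its load $f$. The play is arbitrary and enters our bounds only through the average regret
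$$\rho_t:=\sum_i\rho_t^{(i)},\qquad \rho_t^{(i)}:=\mathsf A_t\big[\langle\ell(f)+\beta_i\Lambda_t,x^{(i)}\rangle-u_i(x^{(i)})\big]-m_i\big(\mathsf A_t[\ell(f)]+\beta_i\Lambda_t\big).$$

*Equilibrium play* means that $n=1$ and some equilibrium at $\Lambda_t$ is played. Then $\rho_t=0$, and we denote the profile and load by $x_t$ and $f_t$.

## 3 Price Mechanism

> **Algorithm 1.** Require the bound $\beta_+$. Set $\Lambda_0=0$. For $t=0,1,\dots$:
>
> 1. Post $\Lambda_t$ and let the populations play epoch $t$.
> 2. Each resource $r$ measures its own loads and delays, and obtains a reference $q_t^r$ from one of the rules below.
> 3. Each resource updates its price:
> $$\Lambda_{t+1}^r=\Lambda_t^r+\frac{\mathsf A_t[\ell_r(f_r)]-q_t^r}{\beta_+}.\tag{1}$$

**Bracket reference (B):** The resource knows its target $b_r$ and the bound $H_r$. Let $\underline q_t^r$ be the largest delay it has seen, up to and including epoch $t$, at a load $\le b_r$, or $0$ if there is none. Let $\overline q_t^r$ be the smallest delay it has seen at a load $\ge b_r$, or $H_r$ if there is none. Set $q_t^r=(\underline q_t^r+\overline q_t^r)/2$.

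**Fixed reference (F):** The resource knows the number $\ell_r(b_r)$ and sets $q_t^r=\ell_r(b_r)$.

**Leaky reference (L):** Fix $\nu\in[0,1/2]$ and $w\ge1$. The resource splits its latency as $\ell_r=g_r+\psi_r$, where
$$\psi_r\text{ and }g_r-\nu\ell_r\text{ are non-decreasing},\qquad 0\le g_r(0)\le\ell_r(0).\tag{2}$$
It sets $q_0^r=\psi_r(0)$ and
$$q_{t+1}^r=(1-\eta_t)q_t^r+\eta_t\mathsf A_t[\psi_r(f_r)],\qquad \eta_t=\frac1{w+\nu t}.$$
The function $g_r$ is the marginal cost of the objective that the operator wants to minimize.

To see why delay is the right signal, consider equilibrium play and put $\theta_i=\beta_i/\beta_+\in(0,1]$. By (1),
$$q_t+\beta_i\Lambda_{t+1}=(1-\theta_i)(q_t+\beta_i\Lambda_t)+\theta_i(\ell(f_t)+\beta_i\Lambda_t).$$
Every population's reference cost thus moves toward the cost to which it has just responded, and never overshoots it. The unknown sensitivity determines only how far it moves.

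**Lifting:** Under (B) and (F), prices may become negative. Suppose that all $u_i=0$ and that the target $b$ minimizes $\langle\pi,\cdot\rangle$ over $\mathcal Z$ for a known $\pi\in\mathbb R^R_{>0}$. The *lifted* mechanism adds, after each update, the least non-negative multiple of $\pi$ that makes all prices non-negative. This requires the resources to share one scalar per epoch.

Such a $\pi$ exists if $\mathcal Z$ is a polytope and $b$ is coordinatewise minimal in it. Indeed, take $\pi=\mathbf 1+\sigma$, where $\sigma\ge0$ is a multiplier of the constraint $z\le b$ in $\min\{\langle\mathbf 1,z\rangle:z\in\mathcal Z,\ z\le b\}$. Computing $\pi$ uses neither sensitivities nor latencies.

## 4 Guarantees of the Price Mechanism

We measure the deviation from a target $b$ and the social cost by
$$D_b(f):=\langle\ell(f)-\ell(b),f-b\rangle\ge0,\qquad \mathrm{SC}(f):=\langle\ell(f),f\rangle.$$

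**Theorem 1.** *Let $b\in\mathcal Z$ and use (B). For every $T$,*
$$\sum_{t<T}\mathsf A_t[D_b(f)]\le2\kappa(U+C)+2\sum_{t<T}\rho_t.$$
*The same bound holds for the lifted mechanism.*

Under equilibrium play with strictly increasing latencies, it follows that $f_t\to b$. If all slopes are at least $\mu>0$, then $\|f_t-b\|>\varepsilon$ in at most $2\kappa(U+C)/(\mu\varepsilon^2)$ rounds. The bound does not involve the size of the enforcing tolls, which can be exponential in $R$ [3].

**Theorem 2.** *Let the $\mathcal X_i$ be polytopes, the $u_i$ piecewise linear with finitely many pieces, and the $\ell_r$ strictly increasing and Lipschitz. Let $b\in\mathcal Z$, and let $\mathcal S$ be the set of prices whose equilibrium load is $b$. Under (F) and equilibrium play, $\Lambda_t$ converges to a point of $\mathcal S$, and*
$$\limsup_{t\to\infty}\ \operatorname{dist}(\Lambda_t,\mathcal S)^{1/t}\le1-\frac1\kappa.$$
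*The same holds for the lifted mechanism.*

With strictly increasing latencies, every minimizer of $\mathrm{SC}$ is coordinatewise minimal. For fixed demand, the lifted mechanism therefore converges to the optimal tolls of [3, 4, 5], through non-negative prices and without knowing the sensitivities.

**Theorem 3.** *Let $\ell_r$ be $L_r$-Lipschitz with $L_r>0$, and use (L). Put $\Gamma(f):=\sum_r\int_0^{f_r}g_r$ and $C':=\sum_rL_rM_r^2$. Then $\Lambda_t\ge0$ for all $t$, and for every $T$,*
$$\sum_{t<T}\Big(\mathsf A_t[\Gamma(f)]-\min_{\mathcal Z}\Gamma\Big)\le\kappa(U+C)+C'\Big(w+\frac{\kappa^2}{2}\sum_{t<T}\eta_t^2\Big)+\sum_{t<T}\rho_t.$$

The proofs are in Appendix A. All three use the energy
$$\mathcal E(\lambda,q):=\sum_i\frac{\beta_+}{\beta_i}F_i(y^{(i)},q+\beta_i\lambda)\tag{3}$$
for an anchor profile $y$. In Theorem 2 the anchor is a KKT point. In Theorem 3 a second Fenchel coupling, one for each resource, pays for the motion of the reference. The following consequences are proved in Appendix B.

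**Social Optimum on an Unknown Network:** No target is needed here, and each resource knows only its own latency function.

**Corollary 4.** *Let all $u_i=0$, and let the $\ell_r$ be polynomials of degree at most $k\ge1$ with non-negative coefficients. Use (L) with $g_r(a)=(a\ell_r(a))'/(k+1)$, $\nu=1/(k+1)$ and $w=\kappa\sqrt{k+1}$. For every $T$,*
$$\sum_{t<T}\Big(\mathsf A_t[\mathrm{SC}(f)]-\min_{\mathcal Z}\mathrm{SC}\Big)\le2(k+1)^{5/2}\kappa C+(k+1)\sum_{t<T}\rho_t.$$

If $\beta_-$ is unknown, the choice $w=1$ gives a constant of order $\kappa^2$ instead. The prices in this corollary may grow linearly in $t$, whereas those in Theorem 2 converge.

**Capacity Constraints:** The next rule needs only the measured delays and the delay at capacity.

**Corollary 5.** *Let $\ell_r$ be $L_r$-Lipschitz, and let $b\in\prod_r[0,M_r]$ satisfy $z\le b$ for some $z\in\mathcal Z$. Use (L) with $g_r=[\ell_r-\ell_r(b_r)]_+$, $\nu=0$ and $w=(\kappa^2T)^{1/3}$. If all slopes are at least $\mu>0$, then*
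$$\frac\mu2\sum_{t<T}\mathsf A_t\big[\|[f-b]_+\|^2\big]\le\kappa(U+C)+\frac32C'(\kappa^2T)^{1/3}+\sum_{t<T}\rho_t.$$

**Unknown Latencies and Unknown Sensitivities:** Roth, Ullman and Wu [7] learn near-optimal tolls for homogeneous users by using target enforcement to evaluate the social cost. Theorem 1 makes this approach available for heterogeneous users.

**Corollary 6.** *Let all $u_i=0$, let $\mathcal Z\subseteq[0,1]^R$ be a known polytope, and let $H_r=1$. Suppose that the unknown latencies have slopes in $[\mu,L]$ with $\mu>0$, and that each $a\mapsto a\ell_r(a)$ is convex. For $\varepsilon\in(0,1]$, an operator who observes loads and delays needs*
$$O\big(\kappa R^5(1+L)^3/(\mu\varepsilon^3)\big)$$
*rounds of equilibrium play to find non-negative prices whose equilibrium has social cost at most $\min_{\mathcal Z}\mathrm{SC}+\varepsilon$. The exploratory prices may be negative.*

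**Learning Agents:** Suppose that the populations use no-regret algorithms with $\mathbb E\rho_t\le c_0n^{-1/2}$, uniformly in the posted price. For $u_i=0$, optimistic dual averaging has this property if it is restarted in each epoch with the known term $\beta_i\Lambda_t$ as its prediction, since its regret bound depends only on the prediction errors [19]. Given $T'=nT$ rounds in total, choose $n$ of order $(T')^{2/3}$. The expected average deviation in Theorem 1 and the expected average excess cost in Corollary 4 are then $O((T')^{-1/3})$.

## 5 Worked Example

**Game Parameter:** There are three resources, with
$$\ell_1(a)=a+\tfrac12,\qquad\ell_2(a)=a,\qquad\ell_3(a)=\tfrac a{21}.$$
Each of three populations chooses a number $a_i\in[0,1]$.

| $i$ | usage $x^{(i)}$ | benefit $u_i$ | $\beta_i$ |
|---|---|---|---|
| 1 | $a_1(1,1,1)$ | $(12+\frac1{21})a_1$ | 3 |
| 2 | $(a_2,1-a_2,0)$ | $0$ | 1 |
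| 3 | $a_3(0,1,1)$ | $(\frac72+\frac1{21})a_3$ | 1 |

The map $(a_1,a_2,a_3)\mapsto f$ is affine and invertible. The choice $a_i=1/2$ gives the target $b=(1,\frac32,1)$. At this load, the prices $\lambda_*=(1,1,1)$ make every population indifferent, so they enforce $b$.

**Evaluation:** Put $\delta=\lambda-\lambda_*$ and $e=\ell(f)-\ell(b)$. A profile with all $a_i\in(0,1)$ is an equilibrium exactly when
$$e_1+e_2+e_3=-3(\delta_1+\delta_2+\delta_3),\quad e_1-e_2=\delta_2-\delta_1,\quad e_2+e_3=-\delta_2-\delta_3.$$
Equivalently,
$$e=-P\delta,\qquad f-b=(e_1,e_2,21e_3),\qquad P=\begin{pmatrix}3&2&2\\2&3&2\\-2&-2&-1\end{pmatrix}.\tag{4}$$
In particular, raising the price of resource 3 raises its load.

**Proposition 7.** *There is $\bar\zeta>0$ such that, for all step sizes $\zeta_t\in[0,\bar\zeta]$, the load-based update $\Lambda_{t+1}=[\Lambda_t+\zeta_t(f_t-b)]_+$ with $\Lambda_0=0$ satisfies $\inf_t\|f_t-b\|>0$ under equilibrium play. The same holds without the clipping.*

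Theorem 2 applies to this game with $\kappa=3$, so rule (F) converges to $\lambda_*$. Near $\lambda_*$ its iteration matrix is $I-P/3$, with eigenvalues $0,\frac23,\frac23$. This matches the factor $1-1/\kappa$.

## 6 Concluding Remarks

Tolls for heterogeneous users can be learned without estimating any sensitivity. It suffices that the resources integrate excess delay with a step no larger than $1/\beta_+$.

Several questions remain. We do not know whether polynomial dependence on $\kappa$ is necessary. The rate in Theorem 2 is asymptotic, and the time until it sets in depends on the game. When latencies are unknown, we rely on measured delays, and we have no efficient method that uses loads alone. Finally, we have not treated the randomly redrawn populations or the objective weighted by values of time that appear in [9].

## Appendix A: Proof of the Theorems

For $x,y\in\mathcal X_i$, the definition of $F_i$ gives
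$$F_i(y,c')-F_i(y,c)=F_i(x,c')-F_i(x,c)+\langle c'-c,y-x\rangle.\tag{5}$$
Choosing $x$ with $F_i(x,c')=0$ yields
$$F_i(y,c')-F_i(y,c)\le\max_{x\in\mathcal X_i}\langle c'-c,y-x\rangle.\tag{6}$$

Fix an anchor $y$ in (3), with load $z=\sum_iy^{(i)}$, and write $\|q\|_M:=\sum_rM_r|q^r|$. The following lemmas are proved in Appendix B.

**Lemma 8.** *For any reference $q_t$, update (1) satisfies*
$$\mathcal E(\Lambda_{t+1},q_t)\le\mathcal E(\Lambda_t,q_t)-\mathsf A_t\Big[\langle\ell(f)-q_t,f-z\rangle+\sum_iF_i(x^{(i)},q_t+\beta_i\Lambda_t)\Big]+\rho_t.$$
*If $z=b$, this also holds for the lifted mechanism.*

**Lemma 9.** *For any references and any $z\in\mathcal Z$,*
$$\sum_{t<T}\mathsf A_t[\langle\ell(f)-q_t,f-z\rangle]\le\kappa\Big(U+\|q_0\|_M+\sum_{t=1}^{T-1}\|q_t-q_{t-1}\|_M\Big)+\sum_{t<T}\rho_t.$$
*If $z=b$, this also holds for the lifted mechanism.*

**Lemma 10.** *Under (L), every convex $h\ge0$ on $[\psi_r(0),\psi_r(M_r)]$ satisfies*
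$$(1-\nu)\sum_{t<T}h(q_t^r)\le w\,h(q_0^r)+\sum_{t<T}\mathsf A_t[h(\psi_r(f_r))].$$

### Proof of Theorem 1

Monotonicity gives $\underline q_t^r\le\ell_r(b_r)\le\overline q_t^r$. Let $f_r$ be a load seen in epoch $t$. If $f_r\ge b_r$, then $\overline q_t^r\le\ell_r(f_r)$, so $q_t^r\le(\ell_r(f_r)+\ell_r(b_r))/2$. If $f_r\le b_r$, the symmetric argument gives $q_t^r\ge(\ell_r(f_r)+\ell_r(b_r))/2$. Hence
$$\langle\ell(f)-q_t,f-b\rangle\ge\tfrac12D_b(f).$$

The brackets are nested in $[0,H_r]$. Their midpoint starts at $H_r/2$ and travels a total distance of at most $H_r/2$. Therefore $\|q_0\|_M+\sum_{t\ge1}\|q_t-q_{t-1}\|_M\le C$. Lemma 9 with $z=b$ completes the proof. ∎

### Proof of Theorem 2

*The anchor.* Put $q=\ell(b)$. As in [3, 4], consider the feasible and bounded linear program
$$\min\Big\{\sum_i\beta_i^{-1}\big(\langle q,x^{(i)}\rangle-u_i(x^{(i)})\big):\ x^{(i)}\in\mathcal X_i,\ \sum_ix^{(i)}=b\Big\}.$$
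Take an optimal solution $y$ as the anchor, and write $\mathcal E(\lambda)=\mathcal E(\lambda,q)$. By linear programming duality, a multiplier $\lambda_*$ of the equality constraint satisfies $F_i(y^{(i)},q+\beta_i\lambda_*)=0$ for all $i$. Thus $\mathcal E$ has a zero.

Let $\lambda_*$ be any zero of $\mathcal E$, and let $x$ be any profile, with load $f$. Apply (5) with $c=q+\beta_i\lambda_*$ and $c'=q+\beta_i\lambda$, drop the term $-F_i(x^{(i)},c)$, and sum with weights $\beta_+/\beta_i\le\kappa$. This gives
$$\mathcal E(\lambda)\le\kappa\sum_iF_i(x^{(i)},q+\beta_i\lambda)+\beta_+\langle\lambda-\lambda_*,b-f\rangle.\tag{7}$$

If $\lambda\in\mathcal S$, then (7) applied to an equilibrium at $\lambda$ gives $\mathcal E(\lambda)=0$. Conversely, if $\mathcal E(\lambda)=0$, then $y$ is an equilibrium at $\lambda$ with load $b$. So $\mathcal S$ is the zero set of $\mathcal E$.

*The error bound.* Hoffman's theorem [18] says that the distance to the solution set of a feasible finite system of linear inequalities is at most a constant times the largest violation. Since $\mathcal E$ is a maximum of finitely many affine functions, there is $K$ such that $\operatorname{dist}(\lambda,\mathcal S)\le K\mathcal E(\lambda)$ for all $\lambda$.

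*The contraction.* Let $E_t=\mathcal E(\Lambda_t)$. Lemma 8 gives
$$E_{t+1}\le E_t-D_b(f_t)-\sum_iF_i(x_t^{(i)},q+\beta_i\Lambda_t).\tag{8}$$
Hence $\sum_tD_b(f_t)\le E_0$. Since $D_b$ is continuous on the compact set $\mathcal Z$ and vanishes only at $b$, we get $f_t\to b$. In particular, $\epsilon_t:=\beta_+K\|f_t-b\|\to0$.

Apply (7) with $\lambda=\Lambda_t$, $x=x_t$, and $\lambda_*$ the point of $\mathcal S$ nearest to $\Lambda_t$. It shows that the last sum in (8) is at least $(1-\epsilon_t)E_t/\kappa$. Therefore
$$E_{t+1}\le\Big(1-\frac{1-\epsilon_t}\kappa\Big)E_t.$$
This gives $\limsup_tE_t^{1/t}\le1-1/\kappa$, and the error bound gives the stated rate.

*Convergence of the prices.* If $L$ is a common Lipschitz constant of the latencies, then
$$\|\ell(f_t)-q\|^2\le LD_b(f_t)\le LE_t.$$
The increments in (1) are thus summable. In the lifted mechanism $\Lambda_t\ge0$, so the multiple of $\pi$ added is at most $\|\ell(f_t)-q\|/(\beta_+\min_r\pi_r)$, which is also summable. Hence $\Lambda_t$ converges, and its limit lies in the closed set $\mathcal S$. ∎

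### Proof of Theorem 3

Let $z$ minimize $\Gamma$ over $\mathcal Z$. Until the last step, we fix a resource and drop its index, so that $f$, $z$, $q$ and $\Gamma(a)=\int_0^ag$ are scalar. By (2), both $g$ and $\psi$ are non-decreasing, so both are $L$-Lipschitz. Since $\eta_t\le1$, every $q_t$ lies in the range of $\psi$.

*Non-negativity.* The function $(1-\nu)\ell-\psi=g-\nu\ell$ is non-decreasing. Lemma 10 with $h(q)=q-\psi(0)$ therefore gives
$$(1-\nu)\sum_{t<T}(q_t-\psi(0))\le\sum_{t<T}\mathsf A_t[\psi(f)-\psi(0)]\le(1-\nu)\sum_{t<T}\mathsf A_t[\ell(f)-\ell(0)].$$
Hence $\beta_+\Lambda_T=\sum_{t<T}(\mathsf A_t[\ell(f)]-q_t)\ge Tg(0)\ge0$.

*The second energy.* Let $\Psi(a)=\int_0^a\psi$ and
$$G(a,q):=\Psi(a)-qa-\min_{a'\in[0,M]}\{\Psi(a')-qa'\}.$$
This coupling is non-negative and convex in $q$. For a function $\chi$, put
$$B_\chi(a,a'):=\int_{a'}^a(\chi(s)-\chi(a'))\,ds.$$
This quantity is linear in $\chi$ and non-negative when $\chi$ is non-decreasing. Moreover, $G(a,\psi(a'))=B_\psi(a,a')$. Expanding the definitions gives
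$$\begin{aligned}(\psi(f)-q)(f-z)&=G(z,\psi(f))-G(z,q)+G(f,q),\\ g(f)(f-z)&=\Gamma(f)-\Gamma(z)+B_g(z,f).\end{aligned}$$

Since $(1-\nu)g-\nu\psi=g-\nu\ell$ is non-decreasing, $B_g\ge\frac\nu{1-\nu}B_\psi$. Adding the two identities yields
$$(\ell(f)-q)(f-z)\ge\Gamma(f)-\Gamma(z)+\frac{G(z,\psi(f))}{1-\nu}-G(z,q)+G(f,q).$$
Put $q=q_t$, average over the epoch, and sum over $t$. Apply Lemma 10 with $h=G(z,\cdot)$, using $G(z,q_0)=B_\psi(z,0)\le LM^2/2$ and $\nu\le1/2$. We obtain
$$\sum_{t<T}\mathsf A_t[(\ell(f)-q_t)(f-z)]\ge\sum_{t<T}\mathsf A_t[\Gamma(f)-\Gamma(z)+G(f,q_t)]-wLM^2.\tag{9}$$

*The motion of the reference.* For $q=\psi(a)$ we claim that
$$G(f,q)\ge\frac{(\psi(f)-q)^2}{2L}.$$
Suppose that $d:=\psi(f)-q>0$. Then $f-a\ge d/L$, and the integrand in $G(f,q)=\int_a^f(\psi(s)-q)\,ds$ is at least $[d-L(f-s)]_+$. Integration gives the claim. The case $d<0$ is symmetric, and the case $d=0$ is trivial.

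By the update of $q_t$ and Young's inequality,
$$\kappa M|q_{t+1}-q_t|\le\kappa M\eta_t\,\mathsf A_t[|\psi(f)-q_t|]\le\mathsf A_t[G(f,q_t)]+\tfrac12\kappa^2LM^2\eta_t^2.\tag{10}$$

*Conclusion.* Sum (9) over the resources and bound the left side by Lemma 9. Then use (10) and $\|q_0\|_M\le C$. The terms $\mathsf A_t[G(f,q_t)]$ cancel, which leaves the stated bound. ∎

## Appendix B: Proofs

**Proof of Lemma 8.** Fix $i$, and put $\theta=\beta_i/\beta_+$, $c=q_t+\beta_i\Lambda_t$, $d=\ell(f)-q_t$ and $\bar d=\mathsf A_t[d]$. By (1), $q_t+\beta_i\Lambda_{t+1}=c+\theta\bar d$. Since $0<\theta\le1$, convexity gives
$$\begin{aligned}\frac{F_i(y^{(i)},c+\theta\bar d)-F_i(y^{(i)},c)}\theta&\le F_i(y^{(i)},c+\bar d)-F_i(y^{(i)},c)\\&=\langle\bar d,y^{(i)}\rangle+m_i(c)-m_i(c+\bar d).\end{aligned}$$
By the definition of regret,
$$m_i(c+\bar d)=\mathsf A_t[\langle c+d,x^{(i)}\rangle-u_i(x^{(i)})]-\rho_t^{(i)}.$$
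The upper bound therefore equals
$$\rho_t^{(i)}-\mathsf A_t\big[\langle d,x^{(i)}-y^{(i)}\rangle+F_i(x^{(i)},c)\big].$$
Summing over $i$ proves the inequality.

For the lifted mechanism, $z=b$ minimizes $\langle\pi,\cdot\rangle$ over $\sum_i\mathcal X_i$. Hence each $y^{(i)}$ minimizes it over $\mathcal X_i$. By (6), adding a non-negative multiple of $\pi$ to the price does not increase $\mathcal E$. ∎

**Proof of Lemma 9.** Choose an anchor with load $z$. Since $\mathcal X_i\subset\mathbb R^R_{\ge0}$ and $\sum_i\max_{x\in\mathcal X_i}x_r=M_r$, inequality (6) gives
$$\mathcal E(\lambda,q')\le\mathcal E(\lambda,q)+\kappa\|q'-q\|_M.$$
Also $\mathcal E(0,0)\le\kappa U$, so $\mathcal E(0,q_0)\le\kappa(U+\|q_0\|_M)$. Apply Lemma 8 within each epoch and the displayed bound between consecutive epochs. Telescoping, with $F_i\ge0$ and $\mathcal E\ge0$, proves the lemma. ∎

**Proof of Lemma 10.** Drop the index $r$ and put $w_t=w+\nu t$ for $t\ge-1$. By Jensen's inequality,
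$$\begin{aligned}w_th(q_{t+1})&\le(w_t-1)h(q_t)+\mathsf A_t[h(\psi(f))]\\&=w_{t-1}h(q_t)-(1-\nu)h(q_t)+\mathsf A_t[h(\psi(f))].\end{aligned}$$
Sum over $t<T$, and use $h\ge0$ and $w_{-1}\le w$. ∎

**Proof of Corollary 4.** If $\ell_r(a)=\sum_{j=0}^k\alpha_ja^j$, then
$$\psi_r(a)=\sum_j\frac{k-j}{k+1}\alpha_ja^j,\qquad(g_r-\nu\ell_r)(a)=\sum_j\frac j{k+1}\alpha_ja^j,\qquad g_r(0)=\frac{\alpha_0}{k+1}.$$
So (2) holds, and $\Gamma=\mathrm{SC}/(k+1)$. We may take $L_r=kH_r/M_r$, which gives $C'=kC$. Moreover,
$$\kappa^2\sum_{t\ge0}\eta_t^2\le\frac{\kappa^2}{w^2}+\frac{\kappa^2}{\nu w}\le2\kappa\sqrt{k+1}.$$
The constant in Theorem 3 is thus at most $\kappa C(1+2k\sqrt{k+1})\le2(k+1)^{3/2}\kappa C$. Multiply by $k+1$. ∎

**Proof of Corollary 5.** Here $\psi_r=\min\{\ell_r,\ell_r(b_r)\}$ and $g_r(0)=0$, so (2) holds. We have $\min_{\mathcal Z}\Gamma=0$ and $\Gamma(f)\ge\frac\mu2\|[f-b]_+\|^2$. Since $\kappa^2T/w^2=w$, Theorem 3 gives the claim. ∎

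**Proof of Corollary 6.** Put $\delta=\varepsilon/(R(1+5L))$. By Theorem 1, a run of (B) with target $b$ produces a load within distance $\delta$ of $b$ after at most $2\kappa R/(\mu\delta^2)+1$ rounds. The operator sees when this happens and stops the run.

For each $r$, take a $\delta$-net of the interval $\{z_r:z\in\mathcal Z\}$ with $O(1/\delta)$ points. For each net point, run (B) with a target in $\mathcal Z$ whose $r$-th coordinate is that point, and record the final delay of $r$. Extending these values to nearest neighbours gives an estimate $\hat\ell_r$ with error at most $2L\delta$ on the interval.

Since $a\ell_r(a)$ is convex and $a\le1$, the closed convex envelope of $a\hat\ell_r(a)$ is within $2L\delta$ of $a\ell_r(a)$. A minimizer over $\mathcal Z$ of the sum of these envelopes therefore has social cost at most $\min\mathrm{SC}+4RL\delta$. Replace it by a coordinatewise minimal point $b\in\mathcal Z$ below it, which does not increase the cost.

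Finally, run the lifted version of (B) with target $b$. It stops at non-negative prices whose unique equilibrium load $f$ satisfies
$$\mathrm{SC}(f)\le\mathrm{SC}(b)+R(1+L)\delta\le\min\mathrm{SC}+\varepsilon.$$
There are $O(R/\delta)$ runs, and hence $O(\kappa R^2/(\mu\delta^3))$ rounds. ∎

**Proof of Proposition 7.** Suppose that $\lambda_1=\lambda_2$. For population 2, the cost of resource 1 minus that of resource 2 is $2a_2-\frac12-a_3$. This is negative at $a_2=0$ and positive at $a_2=1$, so it vanishes at equilibrium. Hence $f_1-b_1=f_2-b_2$. It follows that $\delta_t:=\Lambda_t-\lambda_*$ stays in the plane where the first two coordinates agree.

Let $v=(3,3,1)$ and $v'=(7,7,2)$. On this plane, $\|\delta\|_\circ:=|\langle v,\delta\rangle|+|\langle v',\delta\rangle|$ is a norm. Whenever (4) holds, direct computation gives
$$\langle v,f-b\rangle=9\langle v,\delta\rangle,\qquad\langle v',f-b\rangle=7\langle v',\delta\rangle.\tag{11}$$

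Choose $0<\varrho<\|\lambda_*\|_\circ$ so small that, for $\|\delta\|_\circ\le\varrho$ in the plane, the solution of (4) has all $a_i\in(0,1)$ and no step with $\zeta_t\le1$ is clipped. In this region, a step multiplies the two terms of $\|\delta_t\|_\circ$ by $1+9\zeta_t$ and $1+7\zeta_t$. The norm therefore does not decrease there.

Since loads are bounded, we can choose $\bar\zeta\le1$ so that every step has norm at most $\varrho/2$. By induction, $\|\delta_t\|_\circ\ge\varrho/2$ for all $t$.

If $f_t$ is sufficiently close to $b$, then all $a_i\in(0,1)$, so (11) applies and gives $\|f_t-b\|_\circ\ge7\varrho/2$. Thus $f_t$ stays bounded away from $b$. ∎
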